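# Near-Optimal Lightweight Coresets for DPGMM in Low Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets allow variational inference for Gaussian mixtures to run on a small weighted subset of the data. Borsos, Bachem and Krause showed that $O(D^4T^4/\varepsilon^2)$ points suffice for $T$ components in $\mathbb R^D$ if the error may include a term proportional to the summed traces of the precision matrices. We study how small a coreset with this guarantee can be for fixed $D\ge2$, up to factors logarithmic in $1/\varepsilon$ and in the number of data points. For $2\le T\le T_*=\varepsilon^{-4(D-1)/(D^2+4D+11)}$, the optimal size is $(T/\varepsilon^2)^{D/(D+3)}$. For $2\le D\le5$ the size stops growing at $T_*$, so the best coreset for all truncations of a Dirichlet process mixture has size $\varepsilon^{-2D(D+3)/(D^2+4D+11)}$. In higher dimensions this exponent is $2-\Theta(D^{-2})$, against $2-\Theta(D^{-1})$ for a fixed truncation. The upper bounds are existential. The lower bounds also hold for the bit length of arbitrary summaries.

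## 1 Introduction

A coreset replaces a data set by a few weighted points on which every candidate model has nearly the same cost. The first coresets for Gaussian mixture models (GMM) require bounds on the covariance eigenvalues (Feldman et al., 2011; Lucic et al., 2018). Feldman et al. (2019) allow arbitrary shapes for data on a polynomial grid. Borsos et al. (2017) restrict neither the data nor the covariances. Building on lightweight coresets (Bachem et al., 2018), they admit an additive error governed by $\sum_t\operatorname{Tr}(\Lambda_t)$, and they apply the result to truncated variational inference in the Dirichlet process Gaussian mixture model (DPGMM).

All of these constructions sample independently and pay a factor $\varepsilon^{-2}$. The same rate appears in dimension-free sampling bounds for maxima of linear functions (Appert and Catoni, 2021; arXiv:2612.45100). Discrepancy methods can do better (Karnin and Liberty, 2019). The closest results to ours concern a single hinge function in fixed dimension, where the optimal size is about $\varepsilon^{-2D/(D+3)}$. This follows from work on zonotopes (Matoušek, 1996) and on sketches for support vector machines (Li et al., 2023).

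In this paper, we determine what happens when there are many components. Since each component pays for its own trace, one might expect the hinge exponent to hold for all $T$ at once. We show that it does not. The optimal size grows as $T^{D/(D+3)}$ up to an explicit level $T_*$, and in dimensions two to five it stays there. In higher dimensions a second construction pushes the exponent to within $\Theta(D^{-2})$ of the sampling exponent 2.

## 2 Background

### 2.1 Variational Inference

Let $\mathbf X\subset\mathbb R^D$ consist of $N$ points, and let $\theta=(w_t,\mu_t,\Lambda_t)_{t\le T}$ collect the weights, means and precisions of a mixture. Put $W(\theta)=\sum_tw_t|2\pi\Lambda_t^{-1}|^{-1/2}$ and $w_t'=w_t|2\pi\Lambda_t^{-1}|^{-1/2}/W(\theta)$. The log likelihood of a point $x$ is $\ln W(\theta)-\phi(x|\theta)$, where

$$\phi(x|\theta)=-\ln\sum_t w'_t\exp\Big(-\tfrac12(x-\mu_t)^\top\Lambda_t(x-\mu_t)\Big).$$

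For any choice of precisions, $w'$ can be an arbitrary probability vector.

Variational inference maximizes $\mathcal J_{\mathbf X}(q)=\mathbb E_q[\ln p(\mathbf X,\theta)-\ln q(\theta)]$, or a lower bound on it, over a family of distributions $q$. For the DPGMM, the usual family is truncated at a level $T$. It has independent Beta factors for the stick lengths and Normal-Wishart factors for the components (Blei and Jordan, 2006).

### 2.2 Coresets

For a function $f$, write $f(\mathbf X)=\sum_{x\in\mathbf X}f(x)$. For a subset $\mathbf C\subseteq \mathbf X$ with weights $\gamma_x\ge0$, write $f(\mathbf C)=\sum_x\gamma_xf(x)$. Let $S(\mathbf X)$ be the sum of squared distances of the data to their mean. We call $\mathbf C$ an *$(\varepsilon,T)$-coreset* if

$$|\phi(\mathbf X|\theta)-\phi(\mathbf C|\theta)|\le\varepsilon\,\phi(\mathbf X|\theta)+\varepsilon\,S(\mathbf X)\sum_t\operatorname{Tr}(\Lambda_t)\tag{1}$$

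for all $\theta$ with at most $T$ components. This is the guarantee in Theorem 3.1 of Borsos et al. (2017). The value $T=\infty$ means that (1) holds for every finite number of components.

An *$(\varepsilon,T)$-summary* is a bit string from which a fixed decoder estimates $\phi(\mathbf X|\theta)$, for all such $\theta$, with the error in (1).

Throughout, $D\ge2$ is fixed and $\varepsilon$ is sufficiently small in terms of $D$. The constants $c,C$, and those in asymptotic notation, depend only on $D$.

## 3 The Size of Coresets for Variational Inference

### 3.1 Why does the truncation level matter?

We first give the intuition. Consider $n$ points with spacing $h=n^{-1/D}$. Reweighting can reproduce the smooth parts of $\phi$, so the error comes from the creases where the dominant component changes. One crease passes near $nh$ points, each of which contributes about $\pm h/n$ to the average. The resulting error is $\sqrt{h^3/n}$.

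Now take one steep component and $K$ nearly flat components of trace $1/K$ each. The summed trace stays bounded. The flat components cut the crease of the steep one into $K$ facets, and each facet can be moved independently by about $K^{-\omega}$, where

$$\omega=\frac12+\frac2{D-1}.$$

As long as $K^{-\omega}\ge h$, a query can choose the sign of the error on each facet, which gains a factor $\sqrt K$. Our upper bound shows that for $D\le5$ no other arrangement of components does substantially more damage.

### 3.2 Coresets for Variational Inference in BGMM

The construction repeatedly removes a constant fraction of the points.

> **Algorithm 1** Coreset by repeated reweighting
>
> **Input:** data set $\mathbf X$, size $M$ per shell
> Split $\mathbf X$ into dyadic shells around its mean, with all weights equal to 1.
> **for** each shell, **while** it has more than $M$ points **do**
> &emsp; Color the lighter half of its points by $\chi_x\in[-1,1]$ as in Lemma 5.6.
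> &emsp; Replace each such weight $\gamma_x$ by $(1+\chi_x)\gamma_x$ and delete points of weight 0.
> **return** the remaining weighted points

**Theorem 3.1.** *Let $D\ge2$, $T\le\infty$ and*

$$\alpha_D=\frac{2D(D+3)}{D(D+3)+\min\{D+11,\,16\}}.$$

*Every set of $N$ points in $\mathbb R^D$ has an $(\varepsilon,T)$-coreset of total weight $N$ and size*

$$O\Big(\min\big\{(T/\varepsilon^2)^{D/(D+3)},\ \varepsilon^{-\alpha_D}\big\}\,\log^8(1/\varepsilon)\,\log(2N)\Big).$$

**Theorem 3.2.** *Let $D\ge2$, $2\le T\le\infty$ and $T_*=\varepsilon^{-4(D-1)/(D^2+4D+11)}$. There is a set $Y\subset\mathbb R^D$ of*

$$n=\Theta\Big(\big(\min\{T,T_*\}/\varepsilon^2\big)^{D/(D+3)}\Big)$$

*points such that:*

*(a) any scheme that gives an $(\varepsilon,T)$-summary of every subset of $Y$ uses $\Omega(n)$ bits in the worst case;*

*(b) for some subset of $Y$, every $(\varepsilon,T)$-coreset has $\Omega(n/\log(1/\varepsilon))$ points.*

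For $2\le T\le T_*$ the two theorems agree up to logarithms in every fixed dimension $D\ge2$. Both transfer to the variational objective, where $\mathcal J_{\mathbf C}$ uses the weighted log likelihood.

**Corollary 3.2.1.** *Let $T<\infty$ and let $\mathbf C$ have total weight $N$. Then $\mathbf C$ is an $(\varepsilon,T)$-coreset if and only if*

$$|\mathcal J_{\mathbf X}(q)-\mathcal J_{\mathbf C}(q)|\le\varepsilon\,\mathbb E_q[\phi(\mathbf X|\theta)]+\varepsilon\,S(\mathbf X)\sum_t\mathbb E_q[\operatorname{Tr}(\Lambda_t)]$$

*for every $q$ in the Beta and Normal-Wishart family truncated at level $T$.*

### 3.3 DPGMM

A coreset that is computed before the truncation level is chosen should be an $(\varepsilon,\infty)$-coreset. For $D\le5$ we have $(T_*/\varepsilon^2)^{D/(D+3)}=\varepsilon^{-\alpha_D}$, so Theorems 3.1 and 3.2 match for all $T\ge2$, including $T=\infty$. The exponents of $1/\varepsilon$ are as follows.

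| $D$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Optimal size, fixed $T\ge2$ | 4/5 | 1 | 8/7 | 5/4 |
| Optimal size, $T=\infty$ | 20/23 | 9/8 | 56/43 | 10/7 |
| Saturation level $T_*$ | 4/23 | 1/4 | 12/43 | 2/7 |

In high dimension, many parallel creases are more harmful than a single one. The next bound exceeds that of Theorem 3.2 once $D\ge18$.

**Theorem 3.3.** *For $D\ge6$ and $T=\infty$, conclusions (a) and (b) of Theorem 3.2 also hold for a set of $n=\Theta(\varepsilon^{-2D^2/(D^2+24)})$ points.*

For $D\ge6$ and $T=\infty$, the optimal exponent therefore lies between

$$2-\frac{48}{D^2+24}\qquad\text{and}\qquad 2-\frac{32}{D^2+3D+16}.$$

For every fixed $T\ge2$ it equals $2-6/(D+3)$.

## 4 Discussion

Up to logarithms, guarantee (1) can be met in fixed dimension with polynomially fewer than $\varepsilon^{-2}$ points and no dependence on $T$. Serving all truncation levels nevertheless costs polynomially more than serving a fixed one.

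We do not determine the exact exponent for $D\ge6$ and $T>T_*$. We also make no claim about running time, since the coloring uses a subspace obtained from a minimax argument. Our constants may grow quickly with $D$.

Unlike the bound of Borsos et al. (2017), Theorem 3.1 depends on $N$. At least for $D=2$, some dependence is necessary. Take $\pm2^je_1$ with multiplicity $4^{J-j}$ each, for $1\le j\le J$. By the limiting argument in Section 5.2, an $(\varepsilon,2)$-coreset preserves $f_u=\min(x_1^2,u)$ up to $3\varepsilon S(\mathbf X)$. For $u=4^j$, the function $2f_u-f_{u/2}-f_{3u/2}$ vanishes on all data except $\pm2^je_1$, and it sums to $S(\mathbf X)/(2J)$. Hence $J$ points are needed whenever $J<1/(24\varepsilon)$.

## 5 Supplementary materials

### 5.1 Proof of Theorem 3.1

Let $\mathbb B$ be the closed unit ball of $\mathbb R^D$. Let $\mathcal F_T$ consist of the functions $f=\min_tQ_t$ with finitely many, and at most $T$, components. Here each $Q_t$ is a convex quadratic polynomial that satisfies

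$$|Q_t|\le1,\qquad\|\nabla Q_t\|\le t^{-1/2},\qquad\|\nabla^2Q_t\|\le t^{-1/2}\qquad\text{on }\mathbb B.$$

We first approximate averages of these functions, and then reduce (1) to that problem. The starting point is the classical argument of Dudley (1974) and Bronshtein and Ivanov (1975).

**Lemma 5.1.** *Let $1\le r\le D$ and $0<\rho\le1$.*

*(a) Let $g$ be convex on the unit ball of $\mathbb R^r$, with subgradients $p(x)$ of norm at most 1. The ball splits into $O(\rho^{-r})$ cells such that any $x,y$ in one cell satisfy $\|x-y\|\le\rho$ and $g(x)-g(y)-\langle p(y),x-y\rangle\le\rho^2$.*

*(b) A bounded family of affine functions with slopes of norm at most 1 has $O(\rho^{-r})$ members whose minimum is within $2\rho^2$ of the family's infimum on the ball.*

*Proof.* Group the points by the position of $x+p(x)$ in a grid of cubes of diameter $\rho$. Since $\langle p(x)-p(y),x-y\rangle\ge0$, two points in a cell satisfy $\|x-y\|^2+\|p(x)-p(y)\|^2\le\rho^2$. The expression in (a) is at most $\langle p(x)-p(y),x-y\rangle\le\rho^2$.

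For (b), pass to a finite subfamily that is $\rho^2$-dense in the supremum norm. Apply (a) to minus its minimum, with subgradients taken from minimizing members, and keep one such member per cell. □

Call $u:\mathbb B\to\mathbb R$ *$L$-regular* if it is a difference of two convex $L$-Lipschitz functions. A minimum $A$ of quadratics whose gradients and Hessians have norm at most $L$ on $\mathbb B$ is $2L$-regular, because $L\|x\|^2/2-A$ is convex.

Fix a set $Y\subset\mathbb B$ of $n$ points, with $n$ larger than a suitable constant, and put $h=n^{-1/D}$. Equip $\mathbb R^Y$ with the inner product $\langle u,v\rangle_Y=\frac1n\sum_{x\in Y}u(x)v(x)$. The next lemma gives one subspace that approximates all regular functions, however $Y$ is distributed.

**Lemma 5.2.** *There is a subspace $V\subset\mathbb R^Y$ of dimension at most $n/32$, containing the constants, such that the distance $d(u)$ from any $L$-regular $u$ to $V$ satisfies*

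$$d(u)^2\le C\min\{L^2h^3,\ Lh^2\|u\|_\infty,\ \|u\|_\infty^2\}.$$

*Proof.* The third bound is trivial, and by scaling we may take $L=1$.

First consider a finitely supported distribution on nonzero functions $u=g_1-g_2$, with subgradients $p_1,p_2$ of norm at most 1. Apply Lemma 5.1(a) to $\mathbb E(g_1+g_2)/2$ with subgradient $\mathbb E(p_1+p_2)/2$. Take $\rho=Ch$, so that there are at most $n/(128(D+1))$ cells. Fix a point $y$ in a cell. On that cell, $u$ differs from an affine function by at most

$$R_u(x)=\sum_{i=1}^2\big(g_i(x)-g_i(y)-\langle p_i(y),x-y\rangle\big)\ge0,\qquad\text{and}\qquad\mathbb E R_u(x)\le2\rho^2.$$

Among the points of $Y$ in the cell, choose a simplex of maximal volume in their affine hull. Each of these points has barycentric coordinates in $[-1,1]$ with respect to this simplex. Let $Iu$ be the affine interpolant of $u$ at its vertices $v$. Since $I$ reproduces affine functions, every $x\in Y$ in the cell satisfies

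$$|u-Iu|(x)\le R_u(x)+\sum_vR_u(v)\qquad\text{and}\qquad|u-Iu|(x)\le C\min\{h,\|u\|_\infty\}.$$

Multiply the two bounds and average. The orthogonal projection $P$ onto the cellwise affine functions has trace at most $n/128$ and satisfies

$$\mathbb E\,\frac{\langle u,u-Pu\rangle_Y}{\min\{h,\|u\|_\infty\}}\le Ch^2.$$

The self-adjoint operators with spectrum in $[0,1]$ and trace at most $n/128$ form a compact convex set. The minimax theorem gives one such operator $P$ for which the ratio is at most $Ch^2$ on any given finite set of functions $u$. By compactness, one $P$ works for all of them.

Let $V$ be spanned by the constants and the eigenvectors of $P$ with eigenvalue above $1/2$. Then $\dim V\le n/64+1$ and $d(u)^2\le2\langle u,u-Pu\rangle_Y$. □

The key geometric fact is that the crease between one component and many flat ones can be approximated at the rate of dimension $D-1$. Call a quadratic $Q$ *$\sigma$-tame* if $\|\nabla^2Q\|\le\sigma$ and $\|\nabla Q\|\le9\sqrt D\,\sigma$ on $\mathbb B$.

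**Lemma 5.3.** *Let $(Q_t)_{t\in J}$ be finitely many quadratics whose gradients and Hessians have norm at most $\sigma$ on $\mathbb B$. Let $Q$ be a convex quadratic that is not $\sigma$-tame. For every real $m\ge1$ there is $J'\subseteq J$ of size $O(m\log(2m))$ such that, for all $x\in\mathbb B$,*

$$\min_{t\in J}Q_t(x)<Q(x)-C_1\sigma m^{-2/(D-1)}\quad\Longrightarrow\quad\min_{t\in J'}Q_t(x)<Q(x).$$

*Here $C_1$ depends only on $D$.*

*Proof.* Scale to $\sigma=1$, rotate so that $\nabla^2Q$ is diagonal, and put $a=m^{-2/(D-1)}$. For $y\in\mathbb B$, let $t(y)$ minimize $Q_t(y)$, and set $r_y=Q_{t(y)}-Q$.

We split $\mathbb B$ into $O(\log(2m))$ classes. For each class, after permuting and reflecting coordinates, we find one function $\zeta$ and numbers $\beta_y\in[1,2]$ such that $F_y=\beta_yr_y+\zeta$ satisfies

$$|\partial_1F_y(y)|\le a,\qquad\|\nabla F_y(y)\|\le C,\qquad\nabla^2F_y\preceq\operatorname{diag}(0,2,\dots,2).\tag{2}$$

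*Points with $\|\nabla Q(y)\|_\infty\ge7$.* Classify them by the index and sign of a largest gradient coordinate. We may then assume $\nu:=\partial_1Q(y)=\|\nabla Q(y)\|_\infty$. Take

$$\zeta=Q+3x_1-x_1^2,\qquad\beta_y=1+\frac{3-2y_1+\partial_1Q_{t(y)}(y)}{\nu-\partial_1Q_{t(y)}(y)}.$$

Then $\partial_1F_y(y)=0$ and $0\le\beta_y-1\le6/(\nu-1)\le1$. Moreover,

$$F_y=\beta_yQ_{t(y)}-(\beta_y-1)Q+3x_1-x_1^2.$$

The gradient bound follows from $(\beta_y-1)\|\nabla Q(y)\|\le7\sqrt D$. The Hessian bound follows from the convexity of $Q$.

*Points with $\|\nabla Q(y)\|_\infty<7$.* If such a point exists, then $\|\nabla^2Q\|>1$, since otherwise $Q$ would be tame. We may assume $\partial_1^2Q>1$. Then $\nabla^2r_y\preceq\operatorname{diag}(0,1,\dots,1)$ and $\|\nabla r_y(y)\|_\infty\le8$. The points with $|\partial_1r_y(y)|\le a$ form one class, with $\zeta=0$ and $\beta_y=1$. Classify the others by the sign $s$ of $\partial_1r_y(y)$ and by the power of two $\nu$ with $\nu/2<|\partial_1r_y(y)|\le\nu$. For these, take $\zeta=-s\nu x_1$ and $\beta_y=\nu/|\partial_1r_y(y)|$. This establishes (2).

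Now fix a class and write $x=(x_1,x')$. By (2) and Taylor's formula, for $x\in\mathbb B$,

$$F_y(x)\le\pi_y(x')+2a,\qquad\pi_y(x'):=F_y(y)+\langle\nabla_{x'}F_y(y),x'-y'\rangle+\|x'-y'\|^2.$$

The functions $\pi_y-\|x'\|^2$ are affine in $D-1$ variables, with slopes $O(1)$. Lemma 5.1(b) selects $O(m)$ points $y$ of the class for which $\min_y\pi_y$ is within $Ca$ of the infimum over the class. Put their indices $t(y)$ in $J'$.

For each $x$ in the class, some selected $y$ satisfies $F_y(x)\le\pi_x(x')+C_1a=F_x(x)+C_1a$. Cancelling $\zeta(x)$ gives

$$\beta_yr_y(x)\le\beta_xr_x(x)+C_1a.$$

The right side is negative when $r_x(x)<-C_1a$. □

Define

$$\Gamma=\max\{h^{3-1/\omega},\,h^{4-2/\omega}\}=h^{\min\{D+11,16\}/(D+3)}.$$

Note that $h^3\le\Gamma\le nh^3$. For every $l\ge1$,

$$l\cdot\min\{h^3,\ h^2l^{-\omega},\ l^{-2\omega}\}\le\Gamma.\tag{3}$$

Indeed, the left side increases up to $l=h^{-1/\omega}$, is monotone from there to $l=h^{-2/\omega}$, and then decreases because $\omega>1/2$.

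**Lemma 5.4.** *For each $f\in\mathcal F_\infty$ and $k=2^i$, there is a minimum $f_k$ of $O(k\log^2(2k))$ components of $f$ such that $d(f-f_k)\le C\log(2k)\sqrt{\Gamma/k}$.*

*Proof.* If $f$ has at most $k$ components, take $f_k=f$. Otherwise let $J$ be the set of indices $t\ge k$, and put $\sigma=k^{-1/2}$ and $B=\min_{t\in J}Q_t$. Keep the components $1,\dots,k$. For each $s<k$ such that $Q_s$ is not $\sigma$-tame, also keep the set $J'$ that Lemma 5.3 gives for $Q=Q_s$ and $m=k/s$. Let $f_k$ be the minimum of the kept components. Their number is $O(k\log^2(2k))$.

Let $e=f_k-f\ge0$. Wherever $e>0$ we have $f=B$. We cut $e$ into horizontal slices. For $1\le j\le i$ put

$$c_j=C_1k^{-1/2}(2^j/k)^{2/(D-1)},\qquad u_j=\max\{e-2c_j,\,0\},$$

and put $u_0=e$. We claim that $u_j$ is $O(2^{-j/2})$-regular. This is clear for $j=0$.

Let $j\ge1$ and $e(x)>c_j$. Suppose that a non-tame $Q_s$ with $s<2^j$ attains $f_k(x)$. Then $B(x)<Q_s(x)-c_j$, so by Lemma 5.3 some kept component is smaller than $Q_s(x)$, a contradiction. Hence $e=A_j-B$ on $\{e>c_j\}$, where $A_j$ is the minimum of the kept components that are tame or have index at least $2^j$.

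We can write $A_j-B=g_1-g_2$ on $\mathbb B$ with $g_1,g_2$ convex and $O(2^{-j/2})$-Lipschitz. The function $g_2+u_j$ equals $\max\{g_1-2c_j,g_2\}$ on $\{e>c_j\}$, and it equals $g_2$ on $\{e<2c_j\}$. These two relatively open sets cover $\mathbb B$. So $g_2+u_j$ is locally, and hence globally, convex and $O(2^{-j/2})$-Lipschitz. This proves the claim.

Now write $e=\sum_{j<i}(u_j-u_{j+1})+u_i$. With $l=k/2^j$,

$$\|u_j-u_{j+1}\|_\infty\le2c_{j+1}\le C2^{-j/2}l^{-\omega}.$$

Lemma 5.2 and (3) give

$$d(u_j-u_{j+1})^2\le C2^{-j}\min\{h^3,\,h^2l^{-\omega},\,l^{-2\omega}\}\le C\Gamma/k.$$

Also $d(u_i)^2\le Ch^3/k$. The triangle inequality completes the proof. □

We use the partial coloring theorem in the following form. It follows from the original statement by starting at the origin and letting the tolerance tend to zero.

**Theorem 5.5** (Lovett and Meka, 2015)**.** *Let $v_1,\dots,v_m\in\mathbb R^n$ and $\tau_1,\dots,\tau_m\ge0$ satisfy $\sum_je^{-\tau_j^2/16}\le n/16$. Then some $\chi\in[-1,1]^n$ has at least $n/2$ entries in $\{-1,1\}$ and satisfies $|\langle\chi,v_j\rangle|\le\tau_j\|v_j\|_2$ for all $j$.*

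The reweighting scheme in the next lemma follows Matoušek (1996).

**Lemma 5.6.** *Let $M$ exceed a suitable constant. Every finitely supported probability measure on $\mathbb B$ can be replaced by a probability measure on at most $M$ of its support points so that the mean of each $f\in\mathcal F_T$ changes by at most $C\delta(M)$, where*

$$\delta(M)=\log^4M\cdot\min\big\{\sqrt T\,M^{-(D+3)/(2D)},\ M^{-1/\alpha_D}\big\}.$$

*Proof.* Suppose the current support has $\bar n>M$ points, with weights $\gamma_x$. Let $Y$ consist of the $n=\lfloor\bar n/2\rfloor$ lightest ones, so that $\gamma_x\le1/n$ on $Y$. Take $V$ from Lemma 5.2, and let $\Pi$ be the orthogonal projection onto $V^\perp$.

Let $\mathcal M_K$ be the set of minima of at most $K$ quadratics bounded by 1 on $\mathbb B$. Rounding coefficients gives an $n^{-2}$-net of $\mathcal M_K$ in the supremum norm, of size $n^{O(K)}$. Apply Theorem 5.5 to the following vectors, where products are taken entrywise:

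- $\gamma v$ for $v$ in a basis of $V$, with threshold $0$;
- $\gamma\,\Pi(g-g')$ for $g,g'$ in the net of $\mathcal M_K$, with threshold $C\sqrt{K\log n}$, for each $K\le Cn\log^2n$.

For a large enough threshold constant, the sum in the hypothesis is at most $n/32+1\le n/16$.

The resulting functional $E(u)=\sum_{x\in Y}\chi_x\gamma_xu(x)$ vanishes on $V$. Hence $|E(u)|=|E(\Pi u)|\le d(u)$ for every $u$. Since $\|\gamma\,\Pi u\|_2\le d(u)/\sqrt n$, all $g,g'\in\mathcal M_K$ with $K$ in the stated range satisfy

$$|E(g-g')|\le C\sqrt{\frac{K\log n}{n}}\;d(g-g')+\frac{C\log^2n}{n^2}.\tag{4}$$

Let $f\in\mathcal F_T$, choose $i_*$ with $n\le2^{i_*}<2n$, and write

$$f=f_1+\sum_{i=1}^{i_*}(f_{2^i}-f_{2^{i-1}})+(f-f_{2^{i_*}}).$$

We have $d(f_1)^2\le Ch^3$. By Lemma 5.4 and (4), each term except the last contributes at most $C\log^3n\,\sqrt{\Gamma/n}$ to $|E(f)|$. The last term obeys the same bound because $|E|\le d$. Thus $|E(f)|\le C\log^4n\,\sqrt{\Gamma/n}$.

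If $T\le n$, then (4) with $g=f$ and $g'=0$ also gives $|E(f)|\le C\log^4n\,\sqrt{Th^3/n}$. If $T>n$, this bound follows from $\Gamma\le nh^3$. Since $\sqrt{\Gamma/n}=n^{-1/\alpha_D}$, we conclude that $|E(f)|\le C\delta(n)$.

After changing the sign of $\chi$ if necessary, at least $n/4$ of its entries equal $-1$. Replace $\gamma_x$ by $(1+\chi_x)\gamma_x$ on $Y$. The weights stay nonnegative, their sum is unchanged because $E(1)=0$, and the support shrinks by a constant factor. Repeat until at most $M$ points remain. The values of $n$ decrease geometrically and are at least $M/3$, so the errors sum to $O(\delta(M))$. □

We can now prove Theorem 3.1.

*Proof.* We first pass from $\phi$ to minima by the standard Gumbel-max identity. Discard components of weight zero. For independent unit exponentials $\xi_t$, put

$$a_t=\ln(\xi_t/w_t')-\min_s\ln(\xi_s/w_s')\ge0.$$

A minimum of independent exponentials is exponential with the summed rate. Therefore

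$$\phi(x|\theta)=\mathbb E\min_tQ_t(x),\qquad Q_t(x)=a_t+\tfrac12(x-\mu_t)^\top\Lambda_t(x-\mu_t).$$

It suffices to prove (1) with $f=\min_tQ_t$ in place of $\phi$, for arbitrary $a_t\ge0$.

Center the data and put $v=S(\mathbf X)/N$. The case $v=0$ is trivial. Shell $0$ consists of the points with $\|x\|^2\le v$, and shell $j\ge1$ of those with $4^{j-1}v<\|x\|^2\le4^jv$. There are $O(\log(2N))$ nonempty shells. Their sizes $N_j$ and radii $R_j=2^j\sqrt v$ satisfy $\sum_jN_jR_j^2\le5S(\mathbf X)$. Rescale each shell into $\mathbb B$, apply Lemma 5.6 to its uniform measure, and multiply the resulting weights by $N_j$.

Fix $f$ and a shell. Let $Z_j$ be the mean of $f$ on the shell plus $R_j^2\sum_t\operatorname{Tr}(\Lambda_t)$. Work in the rescaled coordinates and divide $f$ by $Z_j$. Delete the components that never attain the minimum on $\mathbb B$, and sort the others by decreasing trace. The $t$-th Hessian then has trace at most $1/t$, so $\sqrt{Q_t}$ is $t^{-1/2}$-Lipschitz.

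Some data point has $f\le1$, so $\sqrt f\le3$ on $\mathbb B$. It follows that $\sqrt{Q_t}\le5$ and $\|\nabla Q_t\|\le10\,t^{-1/2}$ on $\mathbb B$. Hence $f/25\in\mathcal F_T$. Undoing the normalization and summing over shells,

$$|f(\mathbf X)-f(\mathbf C)|\le C\delta(M)\sum_jN_jZ_j\le C\delta(M)\Big(f(\mathbf X)+5S(\mathbf X)\sum_t\operatorname{Tr}(\Lambda_t)\Big).$$

Both powers of $M$ in $\delta(M)$ decay at least as fast as $M^{-1/2}$. So (1) holds when $M$ is a large constant multiple of $\min\{(T/\varepsilon^2)^{D/(D+3)},\varepsilon^{-\alpha_D}\}\log^8(1/\varepsilon)$. □

### 5.2 Proof of Theorem 3.2

Consider a function $f=\min_{t}(a_t+\ell_t^2)$ with at most $T$ terms, where the $\ell_t$ are affine and $\min_ta_t=0$. Each $\ell_t^2$ is a limit of positive definite quadratics $\frac12(x-\mu_t)^\top\Lambda_t(x-\mu_t)$. If we multiply the precisions by $R$ and choose $w'_t\propto e^{-Ra_t}$, then $\phi/R$ converges to the corresponding minimum as $R\to\infty$. So (1) extends to $f$, with summed trace $2\sum_t\|\nabla\ell_t\|^2$.

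Let $Y$ lie in a ball of radius $O(1)$. Call such an $f$ a *probe* if $f=O(1)$ on $Y$ and $\sum_t\|\nabla\ell_t\|^2=O(1)$. The constant $1$ is a probe. Inner products below are unnormalized.

**Lemma 5.7.** *Let $Y$ have $n$ points, with $n$ sufficiently large, and split it into $K$ blocks. Let $\Delta\in\mathbb R^Y$ be a random vector, and let $\Delta_z$ be its restriction to block $z$, extended by zero. Suppose that for some $s>0$:*

1. *$\|\Delta_z\|^2\le Cs^2n/K$ always, and $\mathbb E\|\Delta_z\|^2\ge cs^2n/K$, for every $z$;*
2. *$\mathbb E\,\Delta_z\Delta_z^\top\preceq Cs^2I$ for every $z$;*
3. *$\sum_z|\langle g,\Delta_z\rangle|\le C\sup_{f\text{ probe}}|\langle g,f\rangle|$ always, for every $g\in\mathbb R^Y$.*

*If $\varepsilon\le c's\sqrt{K/n}$ for a small enough constant $c'$, then $(\varepsilon,T)$-summaries of the subsets of $Y$ require $\Omega(n)$ bits. Moreover, for some subset every $(\varepsilon,T)$-coreset has $\Omega(n/\log(n/\varepsilon))$ points.*

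*Proof.* Let $\mathbf X,\mathbf X'$ be independent uniformly random subsets of $Y$, and put $g=1_{\mathbf X}-1_{\mathbf X'}$. Consider the seminorm $L(g)=\mathbb E_\Delta\sum_z|\langle g,\Delta_z\rangle|$.

Condition 1 gives $\mathbb E\|\Delta_z\|\ge cs\sqrt{n/K}$, so Khintchine's inequality gives $\mathbb E L(g)\ge cs\sqrt{nK}$. By condition 2 and Cauchy–Schwarz, $L$ is $Cs\sqrt K$-Lipschitz. Talagrand's (1996) inequality states that a convex $\lambda$-Lipschitz function of independent $[-1,1]$-valued variables deviates from its mean by more than $u$ with probability at most $Ce^{-cu^2/\lambda^2}$. With condition 3, we obtain

$$\sup_{f\text{ probe}}|f(\mathbf X)-f(\mathbf X')|\ge cs\sqrt{nK}\qquad\text{with probability at least }1-Ce^{-cn}.\tag{5}$$

If $\mathbf X$ and $\mathbf X'$ have the same summary, then $|\phi(\mathbf X|\theta)-\phi(\mathbf X'|\theta)|$ is at most the sum of their error bounds in (1). Passing to the limit, the supremum in (5) is $O(\varepsilon n)$. For small $c'$, equal summaries therefore have probability at most $Ce^{-cn}$. Two independent draws from a distribution on $B$ values agree with probability at least $1/B$. Hence there are $e^{\Omega(n)}$ distinct summaries.

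Suppose next that every subset has a coreset with at most $M\le n$ points. The constant probe bounds the total weight by $O(n)$. Rounding the weights to multiples of $\varepsilon$ changes each probe value by $O(\varepsilon n)$, and it leaves at most $(Cn^2/\varepsilon)^M$ possibilities. The same collision argument gives $M\log(n/\varepsilon)=\Omega(n)$. □

Both of our constructions use the following arrangement in $\mathbb R^r$. For integers $\kappa,m\ge1$, put $K=\kappa^r$ and $h=1/(4\kappa m)$. For $\sigma>0$ and $z\in\{0,1/\kappa,\dots,1-1/\kappa\}^r$, define

$$U_z=z+h\{0,\dots,m-1\}^r,\qquad\ell_z(x)=\sigma\big(\|z\|^2-2\langle z,x\rangle\big).$$

Points of $U_z$ are within $1/(4\kappa)$ of $z$ in each coordinate. Hence

$$\ell_{z'}(x)-\ell_z(x)=\sigma\big(\|x-z'\|^2-\|x-z\|^2\big)\ge\frac{\sigma}{2\kappa^2}\qquad(x\in U_z,\ z'\ne z).\tag{6}$$

We now prove Theorem 3.2.

*Proof.* Take $r=D-1$ and $\sigma=K^{-1/2}$, so that $\sigma/\kappa^2=K^{-\omega}$. Assume for now that

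$$K+1\le T,\qquad(D+2)h\le K^{-\omega}/2.\tag{7}$$

Block $z$ consists of the points

$$x=(x',x_D)=(x',\ \ell_z(x')+y),\qquad x'\in U_z,\quad y\in\{0,h,\dots,1-h\}.$$

In total there are $n=Km^{D-1}/h=\Theta(h^{-D})$ points. For $v\in[-1,1]^{D-1}$, $|b|\le b_0:=2D+3$ and $\delta_z\in\{0,h,\dots,(D+2)h\}$, consider

$$F(x)=\min\Big\{x_D-\langle v,x'\rangle-b,\ \min_z\big(\ell_z(x')+\delta_z\big)\Big\}.$$

Its $K+1$ affine pieces are bounded on $Y$ by a constant $c_0$, and their squared slopes sum to $O(1)$. So $(c_0+j+F)^2$ agrees on $Y$ with a probe for $j=0,1,2$. The function $F$ is a linear combination of these three with coefficients $O(1)$.

By (6) and (7), on block $z$ we have

$$F=\ell_z+\min\{w,\delta_z\},\qquad w=y-\langle v,x'\rangle-b.$$

Define

$$\psi(u)=\sum_{j=0}^{D+2}(-1)^j\binom{D+2}{j}\min\{u,j\},\qquad\Delta(x)=h\,\psi(w/h).$$

Up to sign, $\psi$ is the $D$-th finite difference of a hat function. It is nonzero, supported on $[0,D+2]$, and orthogonal to polynomials of degree below $D$. Choose $b$ uniformly from $[-b_0,b_0]$. Independently, give $v$ independent coordinates with a fixed smooth density supported in $[-1,1]$. We verify the hypotheses of Lemma 5.7 with $s=h^{3/2}$.

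*Condition 3.* For fixed $v,b$, the contribution of block $z$ to $\langle g,F\rangle$ depends only on $\delta_z$. Up to sign, $\langle g,\Delta_z\rangle$ is its $(D+2)$-th finite difference, so it is at most $2^{D+2}$ times its oscillation. Since the $\delta_z$ vary independently, these oscillations sum to $\max_\delta\langle g,F\rangle-\min_\delta\langle g,F\rangle$.

*Condition 1.* For each $x'$, at most $D+3$ values of $y$ give a nonzero entry. Hence $\|\Delta_z\|^2\le Ch^2m^{D-1}=Ch^3n/K$. Integrating over $b$ gives $\mathbb E\Delta(x)^2=h^3\|\psi\|_2^2/(2b_0)$ for every point $x$.

*Condition 2.* Take two points of a block whose coordinates $(x',y)$ differ by $(hi,hj)$, with $i\in\mathbb Z^{D-1}$ and $j\in\mathbb Z$. Their entry in $\mathbb E\,\Delta_z\Delta_z^\top$ is

$$\frac{h^3}{2b_0}\int\psi(u)\,\mathbb E_v\,\psi\big(u+j-\langle v,i\rangle\big)\,du.$$

It vanishes unless $|j|\le C(1+\|i\|)$. For $i\ne0$, the density of $\langle v,i\rangle$ has $D$-th derivative $O(\|i\|^{-D-1})$, as one sees by conditioning on all coordinates of $v$ except one where $i$ is largest in absolute value. By Taylor's formula and the vanishing moments of $\psi$, the inner expectation is $O(\|i\|^{-D-1})$. Every absolute row sum is therefore at most

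$$Ch^3\sum_{i\in\mathbb Z^{D-1}}(1+\|i\|)^{-D}=O(h^3),$$

which bounds the operator norm.

Lemma 5.7 now applies whenever $\varepsilon^2\le cKh^{D+3}$, that is, whenever $h\ge h_0:=(C\varepsilon^2/K)^{1/(D+3)}$. Let $K$ be the largest $(D-1)$-th power not exceeding $\min\{T-1,c''T_*\}$. Since

$$(K^\omega h_0)^{D+3}=C\varepsilon^2K^{(D^2+4D+11)/(2(D-1))},$$

a small constant $c''$ makes $K^\omega h_0$ as small as we wish. As $K^\omega\ge\kappa$, we can choose an integer $m\ge1$ with $h\in[h_0,2h_0]$, and then (7) holds. This gives $n=\Theta((K/\varepsilon^2)^{D/(D+3)})$ with $K=\Theta(\min\{T,T_*\})$. Finally, $n\le\varepsilon^{-2}$, so $\log(n/\varepsilon)=O(\log(1/\varepsilon))$. □

### 5.3 Proof of Corollary 3.2.1

*Proof.* Because the total weights agree, the terms $\ln W(\theta)$ cancel, and

$$\mathcal J_{\mathbf X}(q)-\mathcal J_{\mathbf C}(q)=\mathbb E_q[\phi(\mathbf C|\theta)-\phi(\mathbf X|\theta)].$$

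Integrating (1) proves one direction.

For the converse, fix $\bar\theta$ with $T$ positive weights and stick lengths $\bar v_t$. Let $q_m$ draw

$$v_t\sim\mathrm{Beta}(m\bar v_t,\,m(1-\bar v_t)),\quad\Lambda_t\sim\mathrm{Wishart}(\bar\Lambda_t/m,\,m),\quad\mu_t\mid\Lambda_t\sim\mathcal N(\bar\mu_t,(m\Lambda_t)^{-1}).$$

As $m\to\infty$ we have $\theta\to\bar\theta$ in probability, and $\mathbb E\operatorname{Tr}(\Lambda_t)=\operatorname{Tr}(\bar\Lambda_t)$ for every $m$. Also $0\le\phi(x|\theta)\le\sum_t(x-\mu_t)^\top\Lambda_t(x-\mu_t)$, and the right side has second moments bounded uniformly in $m$. So the expectations converge, and (1) holds at $\bar\theta$. Mixtures with fewer components follow by letting $w'_t$ and $\Lambda_t$ tend to zero for the unused indices. □

### 5.4 Proof of Theorem 3.3

*Proof.* Use the arrangement of Section 5.2 with $r=D$, with blocks $U_z$, and with

$$m=\lceil\kappa^{(D-6)/6}\rceil,\qquad\sigma=\frac{h^3}{288D},\qquad a=\frac{\sigma}{2\kappa^2}.$$

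Then $Y=\bigcup_zU_z\subset h\mathbb Z^D$ has $n=\Theta(h^{-D})$ points, and $K=\Theta(h^{-6})$. For $v\in[0,1]^D$, $b\in[0,1]$ and $\delta_z\in\{0,a\}$, put $\tau(x)=\langle v,x\rangle/h+b$ and

$$A(x)=1+h^3\operatorname{dist}(\tau(x),\mathbb Z)^2,\qquad B(x)=\min_z\big(1+3D\sigma+\ell_z(x)+\delta_z\big)^2.$$

On $Y$, the function $A$ is a minimum of $O(1/h)$ terms $1+h^3(\tau-j)^2$, each with Hessian trace $O(h)$. The $K$ terms of $B$ have trace $O(h^6)$ each. So $\min\{A,B\}$ agrees on $Y$ with a probe.

By (6), the term with index $z$ attains $B$ on $U_z$. Denote its values for $\delta_z=0$ and $\delta_z=a$ by $B^-(x)$ and $B^+(x)$. Since $|\ell_z|\le2D\sigma$,

$$1+\frac{h^3}{144}\le B^-\le B^+\le1+\frac{h^3}{16},\qquad2a\le B^+-B^-\le4a.$$

Let $G=\min\{A,B^+\}-\min\{A,B^-\}$, which takes values in $[0,4a]$. It vanishes when $\operatorname{dist}(\tau,\mathbb Z)\le1/12$, and it is at least $2a$ when $\operatorname{dist}(\tau,\mathbb Z)\ge1/4$.

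Choose $v$ and $b$ uniformly. For distinct $x,\tilde x\in Y$, the integer vectors $(x/h,1)$ and $(\tilde x/h,1)$ are linearly independent. Hence the phases $\tau(x)\bmod1$ are uniform and pairwise independent. The entries of $G$ are therefore pairwise independent, with variances $\Theta(a^2)$.

Let $\Delta$ be the difference of two independent copies of $G$. Conditions 1 and 2 of Lemma 5.7 hold with $s=a$. Condition 3 holds because, for fixed $v$ and $b$,

$$\sum_z|\langle g,G_z\rangle|=\max_\delta\langle g,\min\{A,B\}\rangle-\min_\delta\langle g,\min\{A,B\}\rangle.$$

Since $n=\Theta(\kappa^{D^2/6})$, we have

$$a\sqrt{K/n}=\Theta(\kappa^{-2}n^{-1/2})=\Theta\big(\kappa^{-(D^2+24)/12}\big).$$

Take $\kappa=\lfloor c\,\varepsilon^{-12/(D^2+24)}\rfloor$ with $c$ small. Lemma 5.7 then applies with $n=\Theta(\varepsilon^{-2D^2/(D^2+24)})$. □
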